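# Sharp Exponents for Dynamic Spike Super-resolution along Curved Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of positive point sources moving along unknown curves of Hölder class $C^s$, $s>1$, from $2K+1$ frames with frequency cutoff $f$ and Gaussian noise of level $\sigma$. There may be $n\gg1$ sources per resolution cell, so that no frame can be inverted by itself. We assume comparable weights, $K$ at most polynomial in $f$, and independent trajectories with diverse velocities, which may then be perturbed within one cell. We prove that a convex lifting to path space locates most sources at most times with error

$$\Big(\frac{n}{\min(K,f)}\Big)^{s}+\Big(\frac{\sigma^2}{Kf^{d+2}}\Big)^{\frac{s}{2s+1}},$$

up to an arbitrarily small power of $f$, whenever this quantity is smaller than a cell by a power of $f$. For uniformly spread sources, with $n$ at least a small power of $f$ and noise at least inverse polynomial, no method has better worst-case exponents. In particular, with $K\ge f$ and weak noise, the number of sources that can be super-resolved in dimension $d$ is $f^{d+1-1/s+o(1)}$, although a frame contains only $O(f^d)$ numbers. The upper bound also applies to a model of microbubbles confined to vessels.

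## 1 Introduction

An imaging system with frequency cutoff $f$ blurs each point source over a cell of side $1/f$. Sparse sources can nevertheless be located far more accurately, by minimizing the total variation norm among the measures that fit the data [4, 5, 9]. Sparsity is essential here. A frame in dimension $d$ consists of about $f^d$ numbers, so it cannot describe more than a bounded number of sources per cell.

For moving sources one may invert all frames together. Alberti, Ammari, Romero and Wintz [1] did this for constant velocities, by lifting the unknown measure to phase space; see also [11] for a related problem. Their paper ends with two questions. The first asks for a theory that does not pass through static reconstruction, since their recovery theorem needs three frames that can be inverted separately. The second concerns curved trajectories, to which their simulations proved sensitive.

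Holler, Schlüter and Wirth [14] reduced the dimension of the lifting and obtained error estimates, again for linear motion and statically invertible frames. Liu and Ammari [16] found the worst-case resolution limit for a cluster of $N$ linearly moving sources. It scales as the power $1/(2N-1)$ of the noise level, and their result uses of the order of $N^2$ frames. For curved motion, convex programs over measures on paths, and algorithms to solve them, were developed in [3, 12]. We know of no earlier bound on the localization error for nonparametric trajectories when every frame is underdetermined.

In this paper we address the two questions together. Suppose that the trajectories have smoothness $s>1$ and that there are about $n\ge1$ particles per cell. The relevant quantity is the time scale

$$\rho=\max\Big\{\frac{n}{K_*},\ \Big(\frac{\sigma^2}{Kf^{d+2}}\Big)^{\frac1{2s+1}}\Big\},\qquad K_*=\min(K,f).\tag{1}$$

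Consider independent particles with comparable positive weights and diverse velocities, and let $\rho^s$ be polynomially smaller than $1/f$. Theorem 6 shows that nonnegative least squares on path space recovers most positions with error $\rho^s$ and most velocities with error $\rho^{s-1}$. If there are fewer than $f^d$ particles, the total mass is assumed known. Theorem 9 gives matching lower bounds for all methods, for uniformly spread particles, $n$ at least a power of $f$, and noise at least inverse polynomial. Both results hold up to arbitrarily small powers of $f$, for polynomially many frames.

The second term in (1) produces the classical rate of nonparametric regression [21]. The first term is caused by crowding and does not decrease with the noise. It limits super-resolution to $n\approx K_*f^{-1/s}$ particles per cell. Thus a bound on the acceleration allows up to about $\sqrt f$ particles per cell, whereas a bound on the speed alone gives no polynomial gain over a single frame.

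The main step is to control the interference between the many particles that cross a given one. Random supports in a fixed dictionary are usually handled with the help of random signs [6, 22]; see [7] for a recent result without them, for subsampled unitary matrices. Here the signs are all positive, the dictionary is continuous, and some particles stay unresolved from each other over many frames. We do not construct a global dual certificate. Instead we bound the interference for all competing measures at once, by symmetrization and contraction [15] (for symmetrization in sparse recovery, see [19]). Certificates are then needed only for clusters of bounded size. For these we average over the frames, as in [1], products of the kind used in [9, 18].

One motivation is ultrasound localization microscopy [13], where the need to keep microbubbles apart lengthens the acquisition. Separating overlapping bubbles by their velocities has been proposed as a remedy [20]. Our results quantify this gain in an idealized model with curved vessels.

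Section 2 describes the model and the method. Section 3 proves a stability estimate on a short time window, and Section 4 derives the main result from it. Section 5 contains the lower bounds. Section 6 treats flow in vessels, and Section 7 concludes.

## 2 Setting the stage

### 2.1 The path-space model

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $|\cdot|$ denotes the maximum norm or the induced distance. Fix $s>1$ and $L\ge1$, and set $r=\lceil s\rceil-1$. Let $\Gamma$ be the compact set of $C^r$ paths $\gamma:[-1,1]\to\mathbb T^d$ such that

$$|\gamma^{(j)}|\le L\quad(1\le j\le r),\qquad |\gamma^{(r)}(t)-\gamma^{(r)}(t')|\le L|t-t'|^{s-r}.$$

The unknown is the measure $\omega=\sum_{i=1}^Nw_i\delta_{\gamma_i}$ on $\Gamma$. The frames are taken at the times $t_k=k/K$, $|k|\le K$. The data are

$$y=\mathcal G\omega+\sigma\zeta,\qquad(\mathcal G\lambda)_{l,k}=\int e^{-2\pi\mathrm i\,l\cdot\gamma(t_k)}\,d\lambda(\gamma),\qquad l\in\mathbb Z^d,\ |l|\le f,$$

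where $f\in\mathbb N$, $\sigma\ge0$, and the $\zeta_{l,k}$ are standard complex Gaussians, independent of each other and of the random paths introduced below. Writing $\|\lambda\|$ for the total variation norm, we solve

$$\min\ \|\mathcal G\lambda-y\|_2\qquad\text{subject to }\lambda\in\mathcal M_+(\Gamma),\quad\|\lambda\|\le M.\tag{2}$$

Throughout, either $M=\|\omega\|$, as in the numerical method of [1], or $N\ge f^d$ and $M=\infty$.

When $\sigma=0$, the zero frequency gives $\|\omega\|$. The solutions of (2) are then exactly the minimizers of $\|\lambda\|$ subject to $\mathcal G\lambda=y$. So (2) is the program of [1], with $\Gamma$ in place of the straight lines.

### 2.2 Crowded configurations

A *cell* is a cube of side $1/f$.

**Definition 1.** Let $n\ge1$. Independent random paths $\bar\gamma_1,\dots,\bar\gamma_N\in\Gamma$ are *$n$-dispersed* if

$$\sum_{i=1}^N\mathbb P\big(\bar\gamma_i(t)\in S,\ \bar\gamma_i(t')\in S'\big)\le\frac{Ln}{1+f|t-t'|}\tag{3}$$

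for all cells $S,S'$ and all $t,t'$ with $|t-t'|\le1/L$. Given such reference paths, $\omega$ is *admissible* if $w_i\in[1/L,L]$, $\gamma_i\in\Gamma$ and $\sup_t|\gamma_i(t)-\bar\gamma_i(t)|\le1/f$ for every $i$.

For $t=t'$, condition (3) bounds the expected number of particles in a cell. For $t\ne t'$, it says that these particles drift apart. Examples are given in Sections 4.3 and 6. No randomness is required of the weights, or of the trajectories below the scale of a cell.

Fix $A\ge1$ and $\eta\in(0,1)$. Until the end of Section 4, we assume that the reference paths are $n$-dispersed and that

$$K\le f^A,\qquad\rho\le f^{-1/s-\eta}.\tag{4}$$

Constants $C,c>0$ depend only on $d,s,L,A,\eta$, and $f$ is large in terms of these and of any auxiliary exponent $\kappa$.

### 2.3 From measures to tracks

Set $\beta=\eta/(4s)$. Partition $[-1,1]$ into $\lceil f^{-\beta}/\rho\rceil$ *windows* of equal length $h$, and put $\varepsilon=fh^s$. From (1) and (4),

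$$f^\beta\rho\le h\le2f^\beta\rho,\qquad hK_*\ge nf^\beta,\qquad f^{1-s}\le\varepsilon\le Cf^{-3\eta/4},\qquad\sigma^2\le hKf^d\varepsilon^2.\tag{5}$$

There are at most $f$ windows, and $N\le Lnf^d\le Lf^{d+1}$.

Given a window $I$, let $\theta(\gamma)$ be the Taylor polynomial of degree $r$ of $\gamma$ at the midpoint of $I$. Let $\Theta$ be the set of polynomial paths of degree at most $r$ whose derivatives of orders $1,\dots,r$ at the midpoint are bounded by $L$. We equip $\Theta$ with the metric

$$D(\theta,\theta')=f\sup_{t\in I}|\theta(t)-\theta'(t)|$$

and write $B(\theta,R)$ for its closed balls.

**Definition 2 (Tracks).** Let $\lambda\ge0$, and let $\nu$ be its image under $\gamma\mapsto\theta(\gamma)$. Call $\theta\in\Theta$ *heavy* if $\nu(B(\theta,1))\ge1/(2L)$. Choose a maximal family of heavy points at mutual distances greater than $6$. For each chosen $\theta$, let $\hat w$ and $\hat\theta$ be the mass and the barycenter of $\nu$ restricted to $B(\theta,3)$. The pairs $(\hat w,\hat\theta)$ are the *tracks* of $\lambda$ in $I$.

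The windows enter only in this last step and in the analysis. Problem (2) does not involve them.

## 3 Stability on one window

Fix a window $I$. It contains $m\asymp hK$ frames, so $m\ge cf^\beta$. In this section we rescale time so that $I$ becomes $\{|u|\le1/2\}$, and we multiply lengths by $f$. The frequencies become $\xi=l/f\in[-1,1]^d$, and $\gamma-\theta(\gamma)$ has $C^1$ norm at most $C\varepsilon$.

Let $H$ be the space of functions on the grid of measured pairs $(\xi,u)$, with $\langle G,G'\rangle$ the *average* of $G\overline{G'}$. Set

$$\Psi(\gamma)(\xi,u)=e^{-2\pi\mathrm i\,\xi\cdot\gamma(u)},\qquad\Psi\lambda=\int\Psi(\gamma)\,d\lambda(\gamma),$$

$$p_i=\theta(\bar\gamma_i),\qquad\theta_i=\theta(\gamma_i),\qquad\Delta=f^{\beta/(8d)},\qquad\delta=\Delta^{-1/(r+1)}.$$

For admissible $\omega$ we have $D(p_i,\theta_i)\le2$.

We shall use two classical facts about a polynomial $g$ of degree at most $j$ on an interval of length one [2]. Markov's inequality gives $\max|g'|\le2j^2\max|g|$. Remez's inequality shows that, for real $g\ne0$, the set $\{|g|\le a\max|g|\}$ has measure at most $4a^{1/j}$.

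### 3.1 Overlaps

A *corner* is the set of grid points that are coordinatewise at least a given grid point. There are at most $f^C$ corners, and their indicators $1_Q$ form a basis of $H$. Let $\|G\|_*$ be the $\ell^1$ norm of the coefficients of $G$ in this basis.

This norm dominates the supremum norm on the grid. It is submultiplicative, because corners are closed under intersection. The coefficients are mixed differences of $G$, so for $G$ defined on the box $[-1,1]^d\times[-\frac12,\frac12]$ we have

$$\|G\|_*\le C\max_{\alpha\in\{0,1\}^{d+1}}\|\partial^\alpha G\|_\infty.\tag{6}$$

For $x$ in the rescaled torus, put $\Phi(x)=\prod_{a=1}^d(1+|x_a|)^{-1}$. The *overlap* of two paths is

$$\operatorname{ov}(\theta,\theta')=\frac1m\sum_u\Phi\big(\theta(u)-\theta'(u)\big),$$

where the sum runs over the frames of the window.

**Lemma 3.** *Let $\theta,\theta'\in\Theta$ and $D=D(\theta,\theta')$.*

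*(a) At least half of the frames satisfy $|\theta(u)-\theta'(u)|\ge cD$, and*

$$(1+D)^{-d}\le\operatorname{ov}(\theta,\theta')\le C\min(D,m)^{-1/(r+1)}.$$

*(b) For all $G,G'\in H$, $\ |\langle\Psi(\theta)G,\Psi(\theta')G'\rangle|\le C\|G\|_*\|G'\|_*\operatorname{ov}(\theta,\theta')$.*

*(c) We have $\sum_i\mathbb E\operatorname{ov}(p_i,\theta)^2\le f^{-\beta/2}$ and $\sum_i\mathbb P\big(D(p_i,\theta)\le2\Delta\big)\le Cf^{-\beta/4}$.*

*Proof.* (a) The lower bound on the overlap is clear. Take a coordinate of $\theta-\theta'$ in which $D$ is attained, and lift it to a real polynomial $g$ with $|g(0)|\le f/2$. Its oscillation is $O(fh)=o(f)$, so the distance from $g(u)$ to $f\mathbb Z$ is at least $|g(u)|/2$.

The set $\{|g|\le aD\}$ is a union of at most $r+1$ intervals. By Remez's inequality, it contains a fraction at most $C(a^{1/r}+1/m)$ of the frames when $D>0$. A small constant $a$ gives the first claim, and $a=D^{-r/(r+1)}$ gives the upper bound on the overlap.

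(b) It suffices to consider indicators of corners. In each frame, the average over $\xi$ is then a product of normalized geometric sums. It is bounded by $C\Phi(\theta(u)-\theta'(u))$.

(c) Replacing $p_i$ by $\bar\gamma_i$ changes the overlap by a bounded factor. The suprema of any translate of $\Phi$ over a partition into cells have sum at most $C(\log f)^d$. Expanding the square and using (3), we obtain

$$\sum_i\mathbb E\operatorname{ov}(p_i,\theta)^2\le\frac{Cn(\log f)^{2d}}{m}\sum_{|j|<m}\frac1{1+f|j|/K}\le\frac{Cn(\log f)^{2d+1}}{hK_*}.$$

By (5), this is at most $f^{-\beta/2}$. The second bound follows from the lower bound in (a), since $\Delta^{2d}=f^{\beta/4}$. ∎

Fix a net of $\Theta$ with mesh $f^{-A-d-3}$ and at most $f^C$ points. Let $Z$ be the largest number of the $p_i$ within distance $2\Delta$ of a single point of the net. Independence and Lemma 3(c) give

$$\mathbb P(Z\ge j)\le f^C\,(Cf^{-\beta/4})^j.\tag{7}$$

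Hence each moment of $Z$ is bounded uniformly in $f$. Moreover, there is a constant $n_0$ such that, with probability at least $1-f^{-3}$,

$$\text{every ball of radius $\Delta$ contains at most $n_0$ of the $p_i$.}\tag{8}$$

### 3.2 The interference estimate

A *representation* of $z\in H$ is a complex measure $\mu$ on $\Theta\times\{\text{corners}\}$ such that

$$z=\int\Psi(\theta)1_{Q'}\,d\mu(\theta,Q').$$

Its *local part* $z[p]$ at $p\in\Theta$ is the same integral restricted to $\theta\in B(p,\Delta)$. A vector $z$ may be small because distant parts of $\mu$ cancel. The next lemma shows that such cancellation cannot hide much at the random points $p_i$, even if $\mu$ is chosen after seeing them.

**Lemma 4.** *Let $\kappa>0$. With probability at least $1-f^{-3}$, every $z\in H$, every representation $\mu$ of $z$ and every corner $Q$ satisfy*

$$\sum_{i=1}^N\big|\langle z[p_i],\Psi(p_i)1_Q\rangle\big|\le f^\kappa\big(\delta\|\mu\|+\sqrt N\|z\|\big).$$

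*Proof.* Fix $Q$. Let $\mathcal F$ be the class of functions $\varphi(p)=\langle z[p],\Psi(p)1_Q\rangle$, where $\delta\|\mu\|+\sqrt N\|z\|\le1$. This class is deterministic. It has a Borel parametrization, so the suprema below are universally measurable. By Lemma 3(c), every $\varphi\in\mathcal F$ satisfies

$$\sum_i\mathbb E|\varphi(p_i)|\le Cf^{-\beta/4}\|\mu\|\le C.$$

Let $\varsigma_i$ be independent random signs. For a bounded class of real functions $\psi$ and $1\le q<\infty$, symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12] give

$$\Big\|\sup_\psi\Big|\sum_i\big(|\psi(p_i)|-\mathbb E|\psi(p_i)|\big)\Big|\Big\|_{L^q}\le4\Big\|\sup_\psi\Big|\sum_i\varsigma_i\psi(p_i)\Big|\Big\|_{L^q}.$$

Put $T=\sup_{\varphi\in\mathcal F}\sum_i|\varphi(p_i)|$. Applying this inequality to real and imaginary parts, we find

$$\|T\|_{L^q}\le C+8\Big\|\sup_{\varphi\in\mathcal F}\Big|\sum_i\varsigma_i\varphi(p_i)\Big|\Big\|_{L^q}.\tag{9}$$

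Now write each local part as $z$ minus the distant part. This gives

$$\sum_i\varsigma_i\varphi(p_i)=\Big\langle z,\sum_i\varsigma_i\Psi(p_i)1_Q\Big\rangle-\int W(\theta,Q')\,d\mu(\theta,Q'),\tag{10}$$

where

$$W(\theta,Q')=\sum_{i:\,D(p_i,\theta)>\Delta}\varsigma_i\,\langle\Psi(\theta)1_{Q'},\Psi(p_i)1_Q\rangle.$$

By Khintchine's inequality, $\|\sum_i\varsigma_i\Psi(p_i)1_Q\|$ has $L^q$ norm at most $C_q\sqrt N$.

For fixed $(\theta,Q')$, the $N$ terms of $W$, including the indicator of $D(p_i,\theta)>\Delta$, are independent and centered. By Lemma 3 they are bounded by $C\delta$, and their variances have sum at most $Cf^{-\beta/2}\le C\delta^2$. Bernstein's inequality gives $\mathbb P(|W|>C\delta x)\le4e^{-x}$ for $x\ge1$. The maximum of $|W|$ over the net and over all corners therefore has $L^q$ norm at most $C_q\delta\log f$.

Moving $\theta$ to a nearest point of the net changes the inner products by at most $\delta$ in total. It may also add or remove terms. These come from points $p_i$ at distance between $\Delta-1$ and $\Delta+1$, so there are at most $Z$ of them, each bounded by $C\delta$. By (7), the supremum of $|W|$ over all $(\theta,Q')$ has $L^q$ norm at most $C_q\delta\log f$.

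Now (9) and (10) yield $\|T\|_{L^q}\le C_q\log f$. Take $q$ large, apply Chebyshev's inequality, and sum over the corners $Q$. The lemma follows by homogeneity. ∎

### 3.3 The stability estimate

Call particle $i$ *isolated* if no other $p_j$ lies in $B(p_i,\Delta)$. Let $\lambda$ be a finite nonnegative measure on $\Gamma$ or on $\Theta$, and let $\nu$ be its image in $\Theta$. Set

$$z=\Psi\lambda-\Psi\omega,\qquad\mathcal E=\sqrt N\|z\|+N\varepsilon+\big(\|\lambda\|-\|\omega\|\big)_+ .$$

We measure the error at particle $i$ by

$$E_i=\big|\nu(B(\theta_i,1))-w_i\big|+\Big\|\int_{B(\theta_i,1)}(\theta-\theta_i)\,d\nu\Big\|_\infty+\nu\big(B(\theta_i,7)\setminus B(\theta_i,1)\big).$$

**Proposition 5.** *Let $\kappa>0$. With probability at least $1-2f^{-3}$ over the reference paths, the following holds for every admissible $\omega$ and every such $\lambda$. The vector $z$ has a representation with $\|\mu\|\le f^\kappa\mathcal E$, and*

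$$\sum_{i\text{ isolated}}E_i\le f^\kappa\mathcal E.$$

*Proof.* Choose $0<\kappa'<\kappa/3$ so small that $f^{3\kappa'}\delta\to0$. Assume (8) and the conclusion of Lemma 4 with exponent $\kappa'$. The rest of the proof is deterministic.

*Step 1: clusters.* Let $b=(r+1)(6d+7)$, $R_1=(\log f)^2$ and $R_{j+1}=2R_j^b$. We partition the particles into clusters $J$. Each has a center $p_J\in\{p_i:i\in J\}$ and a radius $R_J=R_{|J|}$.

Start from singletons. Whenever two centers satisfy $D(p_J,p_{J'})\le\max(R_J,R_{J'})^b$, merge the two clusters and keep one of the centers. By induction, $D(p_i,p_J)\le R_J$ for $i\in J$. The first cluster to exceed $n_0$ elements would lie in a ball of radius $R_{2n_0}<\Delta$, contradicting (8).

So the process ends with clusters of size at most $n_0$. Their radii are at most $(\log f)^C$, and

$$D(p_J,p_{J'})>\max(R_J,R_{J'})^b\qquad(J\ne J').\tag{11}$$

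The balls $U_J=B(p_J,2R_J)$ are disjoint, and $\theta_i\in U_J$ for $i\in J$. Isolated particles form singleton clusters.

*Step 2: a representation of $z$.* Put $\omega'=\sum_iw_i\delta_{\theta_i}$, and let $\nu_0$ be the restriction of $\nu$ to the complement of the $U_J$. Then

$$z=\sum_J\Psi\big((\nu-\omega')|_{U_J}\big)+\Psi\nu_0+\int\Psi(\theta(\gamma))\big(e^{-2\pi\mathrm i\,\xi\cdot(\gamma-\theta(\gamma))}-1\big)\,d(\lambda-\omega).$$

By (6) and submultiplicativity, the last bracket has $\|\cdot\|_*$ norm at most $C\varepsilon$.

For $\theta\in U_J$, write $\Psi(\theta)=\Psi(p_J)e^{-2\pi\mathrm i\,\xi\cdot(\theta-p_J)}$. The exponent has $\|\cdot\|_*$ norm at most $CR_J$. Truncating the exponential series at a sufficiently large multiple of $R_J$ leaves an error of norm at most $e^{-R_J}\le\varepsilon$. Since $\varepsilon(\|\lambda\|+\|\omega\|)\le C\mathcal E$, we obtain

$$z=\sum_Ja_J+\Psi\nu_0+e,\qquad a_J=\Psi(p_J)P_J.\tag{12}$$

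Here $P_J$ is a polynomial in $(\xi,u)$ of degree at most $CR_J$, the vector $e$ has a representation of norm at most $C\mathcal E$, and

$$\sum_J\big\|a_J-\Psi\big((\nu-\omega')|_{U_J}\big)\big\|\le C\mathcal E.\tag{13}$$

By Markov's inequality, $|P_J|$ is at least half of its maximum on a cube of side $cR_J^{-2}$. This cube contains a fraction at least $cR_J^{-2(d+1)}$ of the grid, because the grid spacings are at most $Cf^{-\beta}$. Hence $\|P_J\|_\infty\le CR_J^{d+1}\|a_J\|$. Markov's inequality then gives

$$\|\partial^\alpha P_J\|_\infty\le CR_J^{3(d+1)}\|a_J\|,\qquad\alpha\in\{0,1\}^{d+1}.\tag{14}$$

Let $\mathcal A=\sum_J\|a_J\|$. We represent $a_J$ at the point $p_J$, and $\Psi\nu_0$ by $\nu_0$ itself. Then (12) defines a representation of $z$ with

$$\|\mu\|\le(\log f)^C\mathcal A+\|\nu_0\|+C\mathcal E.\tag{15}$$

*Step 3: removing the interference.* Call $G_J$ a *test function* if $\|G_J\|\le C$ and $\|\partial^\alpha G_J\|_\infty\le CR_J^{3(d+1)}$ for all $\alpha\in\{0,1\}^{d+1}$. Let $\nu_J$ be the restriction of $\nu_0$ to $B(p_J,\Delta)$. We claim that every choice of test functions satisfies

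$$\sum_J\big|\langle a_J+\Psi\nu_J,\Psi(p_J)G_J\rangle\big|\le o(1)\big(\mathcal A+\|\nu_0\|\big)+f^{2\kappa'}\mathcal E,\tag{16}$$

where $o(1)\to0$ as $f\to\infty$, uniformly in all the choices.

The local part $z[p_J]$ consists of $a_J+\Psi\nu_J$, the local part of $e$, and the terms $a_{J'}$ with $0<D(p_J,p_{J'})\le\Delta$. By (8), a point of $\Theta$ belongs to at most $n_0$ of the balls $B(p_J,\Delta)$. So the local parts of $e$ have total norm at most $C\mathcal E$, and

$$\sum_J\|z[p_J]\|\le C\big(\mathcal A+\|\nu_0\|+\mathcal E\big).\tag{17}$$

For $J'\ne J$, put $R=\max(R_J,R_{J'})$. Lemma 3 together with (6), (11) and (14) gives

$$|\langle a_{J'},\Psi(p_J)G_J\rangle|\le CR^{6(d+1)-b/(r+1)}\|a_{J'}\|\le C\|a_{J'}\|/R_1.$$

It therefore suffices to prove (16) with $z[p_J]$ in place of $a_J+\Psi\nu_J$.

All the $G_J$ have supremum and Lipschitz constant at most $(\log f)^C$. They can be approximated uniformly, within $1/\log f$, by step functions on one common partition into $(\log f)^C$ boxes. By (17), the approximation errors contribute at most $C(\mathcal A+\|\nu_0\|+\mathcal E)/\log f$. The indicator of a box is a signed sum of at most $2^{d+1}$ indicators of corners. By Lemma 4, the step functions contribute at most

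$$(\log f)^Cf^{\kappa'}\big(\delta\|\mu\|+\sqrt N\|z\|\big).$$

Inserting (15) proves (16).

*Step 4: two choices of test functions.* First take $G_J=P_J/\|a_J\|$, or $G_J=0$ if $a_J=0$. These are test functions by (14). Since $\sum_J\|\nu_J\|\le n_0\|\nu_0\|$, inequality (16) gives

$$\mathcal A\le C\|\nu_0\|+Cf^{2\kappa'}\mathcal E.\tag{18}$$

The second choice uses positivity. Take the Dirichlet kernel of period $f$ and degree $\lfloor f/(4n_0)\rfloor$, normalized to equal $1$ at the origin. Let $\chi(x)$ be the product of its fourth powers at $x_1,\dots,x_d$. Then

$$0\le\chi\le1=\chi(0),\qquad\chi+|\nabla\chi|\le C\Phi^3,\qquad1-\chi(x)\ge c\min(|x|^2,1).$$

Define

$$g_J(x,u)=1-\prod_{i\in J}\Big(1-\chi\big(x-(\theta_i-p_J)(u)\big)\Big),\qquad q_J(\theta)=\frac1m\sum_ug_J\big((\theta-p_J)(u),u\big).$$

We have $0\le q_J\le1$, and $q_J(\theta_i)=1$ for $i\in J$. Outside $U_J$, the distance to each $\theta_i$ with $i\in J$ is at least $R_J/2$. There, by Lemma 3(a),

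$$q_J(\theta)\le C\sum_{i\in J}\operatorname{ov}(\theta,\theta_i)=o(1).$$

Since $|J|\le n_0$, the trigonometric polynomial $g_J(\cdot,u)$ contains only measured frequencies. Hence $q_J(\theta)=\langle\Psi(\theta),\Psi(p_J)G_J\rangle$, where

$$G_J(\xi,u)=\Big(\frac{2f+1}f\Big)^d\int_{[-f/2,f/2]^d}g_J(x,u)e^{-2\pi\mathrm i\,\xi\cdot x}\,dx.$$

The shifts $\theta_i-p_J$ and their derivatives are $O(R_J)$. The decay of $\chi$ and $\nabla\chi$ thus gives $|G_J|\le C$ and $|\partial^\alpha G_J|\le CR_J^{d+1}$. So $G_J$ is a test function.

By (13), the sum over $J$ of the inner products in (16) equals

$$\big(\|\lambda\|-\|\omega\|-\|\nu_0\|\big)-\sum_J\int_{U_J}(1-q_J)\,d\nu+\sum_J\int q_J\,d\nu_J+O(\mathcal E).$$

The last sum is $o(1)\|\nu_0\|$, and $\|\lambda\|-\|\omega\|\le\mathcal E$. Therefore

$$\|\nu_0\|+\sum_J\int_{U_J}(1-q_J)\,d\nu\le o(1)\big(\mathcal A+\|\nu_0\|\big)+Cf^{2\kappa'}\mathcal E.$$

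Combining this with (18), we conclude that

$$\mathcal A+\|\nu_0\|+\sum_J\int_{U_J}(1-q_J)\,d\nu\le Cf^{2\kappa'}\mathcal E.\tag{19}$$

In view of (15), this proves the bound on $\|\mu\|$.

*Step 5: isolated particles.* Let $J=\{i\}$. By Lemma 3(a) and the lower bound on $1-\chi$,

$$V_i:=\int_{U_J}\min\big(D(\theta,\theta_i)^2,1\big)\,d\nu\le C\int_{U_J}(1-q_J)\,d\nu.$$

The last term of $E_i$ is at most $V_i$. Put $m_i=\nu(B(\theta_i,1))-w_i$ and $b_i=\int_{B(\theta_i,1)}(\theta-\theta_i)\,d\nu$. Expanding the exponential to first order gives, uniformly on the grid,

$$\overline{\Psi(\theta_i)}\;\Psi\big((\nu-\omega')|_{U_J}\big)=m_i-2\pi\mathrm i\,\xi\cdot b_i(u)+O(V_i).$$

Both $m_i$ and $b_i$ are real, and $b_i$ has degree at most $r$. Hence the norm of $m_i-2\pi\mathrm i\,\xi\cdot b_i$ in $H$ is at least $c(|m_i|+\|b_i\|_\infty)$. Summing over $i$ and using (13) and (19) completes the proof. ∎

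## 4 Stable reconstruction with noise

### 4.1 Main result

We return to the original units. The hypotheses are discussed in Section 4.3.

**Theorem 6.** *Fix $d\ge1$, $s>1$, $L,A\ge1$ and $\eta\in(0,1)$. There exist $c,f_0>0$ with the following property. Let $f\ge f_0$, let the reference paths be $n$-dispersed, and let $\rho$ be given by (1). Assume that $K\le f^A$ and $\rho\le f^{-1/s-\eta}$. In (2), take $M=\|\omega\|$; if $N\ge f^d$, one may instead take $M=\infty$.*

*Then, with probability at least $1-f^{-c}$, the following holds for every admissible $\omega$ and every minimizer $\hat\lambda$ of (2). In each window $I$ there is a partial one-to-one matching between the particles and the tracks of $\hat\lambda$ such that:*

*(i) if particle $i$ is matched with $(\hat w,\hat\theta)$, then*

$$\sup_{t\in I}\big|\hat\theta^{(j)}(t)-\gamma_i^{(j)}(t)\big|\le f^\eta\rho^{s-j}\quad(0\le j\le r),\qquad|\hat w-w_i|\le f^{1+\eta}\rho^s;$$

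*(ii) the number of unmatched particles and unmatched tracks, averaged over the windows, is at most $f^{-c}N$.*

*Proof.* Apply Proposition 5 with $\kappa=\eta/12$ in every window. We add an index $I$ to its notation.

Each variable $\langle\zeta,\Psi(\theta)1_Q\rangle$ is Gaussian with variance at most $1/(m_If^d)$. We take a union bound over the net, the corners and the windows, and pass to all $\theta$ by using $\|\zeta\|\le f$, which fails with exponentially small probability. By (5), with probability at least $1-1/f$,

$$\sigma\sup_{\theta,Q}|\langle\zeta,\Psi(\theta)1_Q\rangle|\le C\varepsilon\sqrt{\log f}\qquad\text{in every window.}\tag{20}$$

If $M=\|\omega\|$, the last term of $\mathcal E_I$ vanishes. If $N\ge f^d$, the entries of $z_I$ at $\xi=0$ show that this term is at most $(2f+1)^{d/2}\|z_I\|\le C\sqrt N\|z_I\|$. In both cases,

$$\mathcal E_I\le C\big(\sqrt N\|z_I\|+N\varepsilon\big).$$

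Since $\omega$ is feasible in (2),

$$\sum_Im_I\|z_I\|^2\le2\sigma\sum_Im_I|\langle z_I,\zeta\rangle|\le Cf^{2\kappa}\varepsilon\sum_Im_I\mathcal E_I.\tag{21}$$

The second inequality uses (20) and the representation from Proposition 5. The $m_I$ are comparable, so the root mean square $X$ of the norms $\|z_I\|$ satisfies $X^2\le Cf^{2\kappa}\varepsilon(\sqrt NX+N\varepsilon)$. Hence $X\le Cf^{2\kappa}\sqrt N\varepsilon$, and

$$\operatorname{average}_I\Big(\mathcal E_I+\sum_{i\text{ isolated}}E_{i,I}\Big)\le Cf^{\eta/4}N\varepsilon.\tag{22}$$

Call a particle *good* in $I$ if it is isolated and $E_{i,I}\le f^{\eta/2}\varepsilon$. By independence and Lemma 3(c), a given particle fails to be isolated with probability at most $Cf^{-\beta/4}$. Thus, outside an event of probability $Cf^{-\beta/8}$, at most a fraction $f^{-\beta/8}$ of the pairs $(i,I)$ are not isolated. By (22), all but a fraction $f^{-c}$ of the pairs are good.

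Let $i$ be good in $I$. By (5), $E_{i,I}\le Cf^{-\eta/4}<1/(2L)$. So $\theta_i$ is heavy, and some point $\theta$ chosen in Definition 2 lies within distance $6$ of it. The ball $B(\theta,1)$ must meet $B(\theta_i,1)$, since otherwise its mass would be at most $E_{i,I}$. Therefore $D(\theta,\theta_i)\le2$, and

$$B(\theta_i,1)\subset B(\theta,3)\subset B(\theta_i,5).$$

Match $i$ with the track of $\theta$. Distinct good particles receive distinct tracks, because they are isolated. The inclusions show that

$$|\hat w-w_i|+D(\hat\theta,\theta_i)\le CE_{i,I}\le Cf^{\eta/2}\varepsilon.$$

By Markov's inequality and Taylor's formula, the error in the $j$th derivative is at most $Cf^{\eta/2}h^{s-j}\le Cf^{3\eta/4}\rho^{s-j}$. Likewise $|\hat w-w_i|\le Cf^{1+3\eta/4}\rho^s$. This proves (i).

The unit balls of the unmatched tracks are disjoint from each other and from the balls $B(\theta_i,1)$ of the good particles. Each has mass at least $1/(2L)$. Their number is therefore at most

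$$2L\Big(\|\hat\lambda\|-\sum_{i\text{ good}}\nu(B(\theta_i,1))\Big)\le C\Big(\mathcal E_I+\sum_{i\text{ good}}E_{i,I}+\#\{i\text{ not good}\}\Big).$$

Averaging and using (22) and (5) gives (ii). ∎

### 4.2 Higher-order phase-space models

Problem (2) is posed on an infinite-dimensional set of paths. For uniformly distributed positions it may be replaced by the polynomial liftings suggested in [1], provided that they are used on windows of length $h$. For $s\le2$, this is the linear phase-space model itself.

**Corollary 7.** *In Theorem 6, suppose that $\gamma_i=\bar\gamma_i$, that the weights are deterministic, and that $\gamma_i(0)$ is uniform on $\mathbb T^d$ and independent of $\gamma_i-\gamma_i(0)$. In each window, solve (2) over $\mathcal M_+(\Theta)$, using only the frames of that window. Then (i) and (ii) hold with probability at least $1-f^{-c}$.*

*Proof.* Let $e_I=\sum_iw_i(\Psi(\theta_i)-\Psi(\gamma_i))$. Its terms are independent and have norm at most $C\varepsilon$. They vanish at $\xi=0$ and have mean zero at all other frequencies. So $\mathbb E\|e_I\|^2\le CN\varepsilon^2$, and the average of $\|e_I\|^2$ over the windows is at most $f^\kappa N\varepsilon^2$ with probability at least $1-Cf^{-\kappa}$.

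Comparing the minimizer with $\omega'=\sum_iw_i\delta_{\theta_i}$ gives

$$\|z_I\|^2\le\|e_I\|^2+2\sigma|\langle z_I-e_I,\zeta\rangle|.$$

The vector $e_I$ has a representation of norm at most $CN\varepsilon$. Using this inequality in place of (21), we obtain (22) again. The rest of the proof is unchanged. ∎

### 4.3 Comments on the hypotheses of Theorem 6

Suppose that the pair consisting of the position $\bar\gamma_i(t)$ and the mean velocity $(\bar\gamma_i(t')-\bar\gamma_i(t))/(t'-t)$ has a bounded density, uniformly for nearby $t\neq t'$. Then each probability in (3) is at most $Cf^{-d}(1+f|t-t'|)^{-d}$. So (3) holds with $n=\max(1,N/f^d)$ and $L$ large. This covers the following cases, in which the initial states $(x_i,v_i)$ are independent, with uniformly bounded densities and supports.

- **Arbitrary curves.** Take $\bar\gamma_i(t)=x_i+tv_i+g_i(t)$, where the $g_i$ are any deterministic functions bounded in $C^s$. The map from $(x_i,v_i)$ to the pair above preserves volume.
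- **An unknown force field.** Take $\bar\gamma_i''=F(t,\bar\gamma_i,\bar\gamma_i')$, where $F$ is smooth with bounded derivatives. The map from $(x_i,v_i)$ to the pair differs from the flow map by a term with Lipschitz constant $O(|t-t'|)$. It is thus uniformly bi-Lipschitz for nearby times.

Some diversity of velocities is needed. If all particles share the same motion, the noiseless frames are translates of one image, and the positions remain as ambiguous as in the static problem. On the other hand, no minimum separation is assumed, either in space or in phase space.

## 5 Lower bounds

In this section we no longer assume (4).

### 5.1 Ghost trajectories

For linear motion, the ghost particles of [1] are absent almost surely. For curved motion, ambiguities occur near every configuration. The proof follows the use of the Borsuk–Ulam theorem for nonlinear widths [10].

**Proposition 8.** *Let $N=nf^d$ with $n\le K$. Fix any weights, and let $\gamma_1,\dots,\gamma_N$ satisfy the bounds defining $\Gamma$ with $L/2$ in place of $L$. There are paths $\gamma_i^\pm\in\Gamma$, within $(n/K)^s$ of $\gamma_i$, such that the two configurations have identical noiseless data and*

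$$|\gamma_i^+(t)-\gamma_i^-(t)|\ge c\,(n/K)^s$$

*for at least a quarter of the pairs $(i,t)$.*

*Proof.* The data lie in a real space of dimension $k_0=2(2K+1)(2f+1)^d$. Divide $[-1,1]$ into $k_1=\lceil2k_0/N\rceil\asymp K/n$ equal intervals. Let $\psi_j$ be rescaled copies of one smooth bump with values in $[0,1]$, supported in the $j$th interval and equal to $1$ on its middle half.

For $\alpha\in[-1,1]^{Nk_1}$, add $ak_1^{-s}\sum_j\alpha_{ij}\psi_j$ to the first coordinate of $\gamma_i$. For a small constant $a$, the new paths lie in $\Gamma$ and within the stated distance. Call the resulting measure $\omega_\alpha$.

The map $\alpha\mapsto\mathcal G\omega_\alpha-\mathcal G\omega_{-\alpha}$ is continuous and odd. The $k_0$-skeleton of the cube is $(k_0-1)$-connected, and $\alpha\mapsto-\alpha$ acts freely on it. So there is a continuous odd map from the sphere $S^{k_0}$ into this skeleton [17, Proposition 5.3.2]. By the Borsuk–Ulam theorem, $\mathcal G\omega_\alpha=\mathcal G\omega_{-\alpha}$ for some $\alpha$ in the skeleton. At least $Nk_1-k_0\ge Nk_1/2$ of its coordinates equal $\pm1$, which gives the claim. ∎

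For $K\le f$, this ambiguity has the size of the crowding error in Theorem 6, with no noise at all.

### 5.2 Optimality of the exponents

The next result accounts for both terms of (1), including the saturation at $K=f$. Part (a) allows the method to know roughly where each particle is. Part (b) involves no labels.

**Theorem 9.** *Fix $d\ge1$, $s>1$, $A\ge1$ and $\eta\in(0,1)$, and let $L$ be large in terms of $d$. Suppose that $f$ is large and that*

$$N=nf^d,\qquad n\ge f^\eta,\qquad K\le f^A,\qquad\sigma\ge f^{-A},\qquad\rho\le1.$$

*There are $n$-dispersed paths $\gamma_i$ with uniformly distributed positions, and straight paths $\ell_i$ with $|\gamma_i-\ell_i|\le\rho^s$, with the following property. Take unit weights and any $t\in[-1,1]$.*

*(a) For all estimators $\hat x_i,\hat v_i$ based on $y$ and $\ell_1,\dots,\ell_N$, the expected number of indices with*

$$|\hat x_i-\gamma_i(t)|\le f^{-\eta}\rho^s\qquad\text{or}\qquad|\hat v_i-\gamma_i'(t)|\le f^{-\eta}\rho^{s-1}$$

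*is at most $f^{-c}N$.*

*(b) Let $\mathcal S\subset\mathbb T^d\times\mathbb R^d$ depend measurably on the same information and have volume at most $f^{-\eta}\min(1,N\rho^{(2s-1)d})$. Then the expected number of points $(\gamma_i(t),\gamma_i'(t))$ in $\mathcal S$ is at most $f^{-c}N$.*

*Proof.* In this proof, set $\eta'=\eta/(2sd)$ and $h=f^{-\eta'}\rho$. Then $hK_*\ge1$. Let $\psi$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Put $\ell_i(t)=x_i+tv_i$ and

$$\gamma_i(t)=\ell_i(t)+ah^s\sum_{j\in\mathbb Z}\psi\Big(\frac th-j\Big)\Big(\alpha_{ij}+\alpha'_{ij}\Big(\frac th-j\Big)\Big).$$

All the parameters are independent and uniform: $x_i$ on $\mathbb T^d$, $v_i$ on $[-\frac14,\frac14]^d$, and $\alpha_{ij},\alpha'_{ij}$ on $[-1,1]^d$. For a small constant $a$, we have $\gamma_i\in\Gamma$ and $|\gamma_i-\ell_i|\le\rho^s$. Conditioning on the $\alpha_{ij},\alpha'_{ij}$ and using Section 4.3 shows that the paths are $n$-dispersed.

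Let $j$ be an integer nearest to $t/h$. Condition on all parameters except $X_i=(\alpha_{ij},\alpha'_{ij})$, $1\le i\le N$. Let $Y$ be the noiseless data minus their value at $X=0$. It is supported on the at most $3hK$ frames with $|t_k-jh|<h$. The Gaussian channel bound [8] gives, in any orthonormal basis,

$$I(X;y)\le\sum_e\log\big(1+\sigma^{-2}\operatorname{Var}Y_e\big),\tag{23}$$

where $I$ denotes mutual information. We claim that $I(X;y)\le Nf^{-\eta'/3}$.

Suppose first that the second term of (1) is the larger. By independence, each entry of $Y$ has variance at most $CN(fh^s)^2$. So (23) gives

$$I(X;y)\le CN\sigma^{-2}Kf^{d+2}h^{2s+1}=CNf^{-(2s+1)\eta'}.$$

Suppose next that $\rho=n/K_*$. We show that $Y$ always lies within Euclidean distance $\sigma$ of a fixed subspace of dimension at most

$$ChK_*f^{d+\eta'/2}=CNf^{-\eta'/2}.$$

For $K\le f$ this follows from the support of $Y$. For $K>f$, divide $(jh-h,jh+h)$ into at most $Chf^{1+\eta'/2}$ intervals of length at most $f^{-1-\eta'/2}$. Since $h\ge1/f$, we have $|\gamma_i^{(q)}|\le C_qf^{q-1}$ for $q\ge1$. Thus the $q$th time derivative of $e^{-2\pi\mathrm i\,l\cdot\gamma_i}$ is bounded by $C_qf^q$. Piecewise polynomials in time of degree less than $q$ then approximate each entry of $Y$ within $C_qNf^{-q\eta'/2}$. For a large constant $q$, the total error is at most $f^{-A}\le\sigma$.

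Now use (23) in a basis adapted to this subspace. Each direction in the subspace contributes at most $C\log f$, and its orthogonal complement contributes at most $1$. The claim follows.

The $X_i$ are independent, so $\sum_iI(X_i;y)\le I(X;y)$. By Pinsker's inequality, the total variation distance between the law of $(X_i,y)$ and the product of its marginals is at most $f^{-\eta'/6}$ on average over $i$. It therefore suffices to estimate the probability concerning particle $i$ as if $X_i$ were independent of $y$.

In that case $(\gamma_i(t),\gamma_i'(t))$ is uniform on a parallelepiped of volume $V=(4a^2h^{2s-1})^d$. Its two marginals have densities at most $Ch^{-sd}$ and $Ch^{-(s-1)d}$. Each event in (a) then has probability at most $Cf^{-\eta'}$, which proves (a).

For (b), let $F_i$ be the conditional density of this pair. The $F_i$ are independent, $\int F_i^2=1/V$, and $\mathbb EF_i\le2^d$ pointwise. If $V_0$ is the volume bound in (b), the Cauchy–Schwarz inequality gives

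$$\mathbb E\int_{\mathcal S}\sum_iF_i\le\Big(V_0\Big(\frac NV+2^dN^2\Big)\Big)^{1/2}\le CNf^{-\eta'/2}.$$

This proves (b). ∎

Under the hypotheses of both Theorems 6 and 9, we have $N\le\rho f^{d+1}$ and $\rho\le f^{-1/s}$, so $N\rho^{(2s-1)d}\le1$. Consider any list of at most $2N$ positions and velocities that approximates, on average, half of the particles within tolerances $\epsilon_x$ and $\epsilon_v$. Part (b) forces

$$\epsilon_x\,\epsilon_v\ge cf^{-\eta}\rho^{2s-1}.$$

Theorem 6 attains this product up to an arbitrarily small power of $f$.

The two theorems also locate the threshold for super-resolution. The inequality $\rho^s<1/f$ is equivalent to

$$n<K_*f^{-1/s}\qquad\text{and}\qquad\sigma^2<Kf^{d-1/s}.$$

For $K\ge f$ and uniformly spread particles, the first condition reads $N<f^{d+1-1/s}$.

**Remark 10.** The proof of the position bound in (a) works verbatim for $s=1$, with $\Gamma$ the set of $L$-Lipschitz paths. Then $\rho\ge n/f$. Under the hypotheses of Theorem 9, a speed limit alone therefore does not allow localization below the size of a cell.

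## 6 Applications to ultrafast ultrasonography

In localization microscopy the bubbles lie in vessels, so their positions have no density on $\mathbb T^d$. Condition (3) covers this case too.

Fix finitely many smooth curves parametrized by arclength. They may cross, and the method is not told where they are. Let

$$\bar\gamma_i(t)=\mathbf c_i\big(x_i+tv_i+g_i(t)\big),$$

where $\mathbf c_i$ is one of these curves and the deterministic functions $g_i$ are bounded in $C^s$. The pairs $(x_i,v_i)\in\mathbb R^2$ are independent, with uniformly bounded densities and supports. The spread of $v_i$ models the different speeds across the section of a vessel.

**Corollary 11.** *For $L$ large enough, these paths are $n$-dispersed with $n=\max(1,N/f)$. Hence Theorem 6 applies, with $M=\|\omega\|$, whenever (4) holds.*

*Proof.* Locally, some coordinate of $\mathbf c_i$ has derivative bounded away from zero. So, within a bounded interval, the parameters mapped into a given cell form a set of measure at most $C/f$. The map $(x,v)\mapsto(x+tv,x+t'v)$ has Jacobian $|t-t'|$. Each probability in (3) is thus at most $C\min(f^{-1},f^{-2}|t-t'|^{-1})$. ∎

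For example, take bounded accelerations ($s=2$), $f\le K\le f^A$ and noiseless data. If $f\le N\le f^{3/2-\eta}$, then most bubbles are located at most times within $f^\eta(N/f^2)^2$, and their velocities within $f^\eta N/f^2$. At the upper end of this range there are about $f^{1/2-\eta}$ bubbles per cell of vessel.

The upper bounds use only an upper bound on the noise variances. They therefore extend to a known point spread function whose Fourier coefficients are bounded away from zero for $|l|\le f$, after dividing the data by these coefficients. A periodized Gaussian of width $1/f$ and unit mass is an example. The model does not include clutter, or bubbles that appear and disappear during the acquisition.

## 7 Conclusion

For independent positive sources with diverse velocities, we have determined the optimal exponents of dynamic super-resolution along $C^s$ trajectories, in a regime where no single frame can be inverted. They are attained by a convex lifting to path space and, for uniformly distributed positions, by polynomial liftings on windows of the right length.

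Several questions remain. Our bounds lose an arbitrarily small power of $f$, and we do not know whether this loss can be made logarithmic. The guarantee concerns most particles in most windows, and does not link the tracks into whole trajectories. Signed weights, blinking sources, and the numerical behavior at realistic values of $f$ are also left open.
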